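# How Much Data Can a Shared Projection Save? Sharp Thresholds for Projection-Based Federated Learning in Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The method `lp-proj` of Han et al. (2024) couples clients only through a fixed $m$-dimensional projection of their $d$-dimensional models. We determine how many local samples this coupling can replace. Our setting is noiseless Gaussian linear regression with a common true model, a data-independent convex regularizer, and a number of clients that is subexponential in the sample threshold.

For a class of regularizers containing the $\ell_1$ and nuclear norms, and with enough clients, we find the recovery threshold of every projection. For a Gaussian projection and $n$ samples per client, it takes the form $\mathrm{bias}^2/n+\mathrm{variance}/(n+m)=1$.

We then prove a lower bound for every loss, coupling kernel and projection, and every convex regularizer with a unique minimizer. For $s$-sparse models with $s+m=o(d)$, vanishing worst-case error requires $(2-o(1))\,s\log\frac{d}{s+m}$ samples on each client. For $q\times q$ models of rank $r=o(q)$ with $m=o(q^2)$, it requires $(4-o(1))\,rq$. Gaussian projections attain both constants when the number of clients is much larger than $\log d$ and, in the matrix case, $m\gg rq$. We also show that block-diagonal projections with short blocks lose the entire first-order gain in $\ell_1$ recovery.

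**Keywords:** personalized federated learning, random projection, phase transition, lower bound, Gaussian width

## 1. Introduction

Many personalized federated methods let each client fit its own model while a penalty draws the models together. Han et al. (2024) apply this penalty only to $Px_k$, where $x_k\in\mathbb R^d$ is the model of client $k$ and $P$ is an $m\times d$ random matrix fixed before training. Messages then have length $m$ (their $d_{\rm sub}$). Their motivation is that high-dimensional objects often have low-dimensional structure, which random projections preserve. Their convergence bounds depend only mildly on $m$.

Those bounds measure progress toward the optimum of an objective that itself depends on $P$. They do not say how accurate that optimum is. The accompanying statistical analysis assumes full-rank local designs, so each client already has at least $d$ samples.

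Compressed sensing suggests that much more might be true. A projection of dimension $O(s\log d)$ distinguishes all $s$-sparse vectors, so sparse models that agree after projection are equal. One might hope that clients coupled in this way could pool their samples. This leads to our question:

*If all clients have the same structured model, how many local samples can agreement on an $m$-dimensional projection replace?*

We answer it for noiseless Gaussian linear models with $N$ clients and $n$ samples each. The regularizer and the projection are independent of the designs, and $\log N$ is small relative to the sample threshold.

First, we locate the threshold for exact recovery when the regularizer has a symmetric subdifferential (Assumption 2) and there are enough clients. Theorem 2 treats an arbitrary $P$, and Theorem 3 evaluates the answer for Gaussian $P$. The classical single-client threshold splits into a squared bias and a variance, and the projection discounts only the variance.

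Second, we show that redesigning the ingredients does not remove the obstruction (Theorem 6 and Corollary 7). For $s$-sparse models with $s+m=o(d)$, no loss, kernel, projection, or convex regularizer with a unique minimizer has vanishing worst-case error at a fixed fraction of
$$n^*=2s\log\frac{d}{s+m}.$$
When $N\gg\log d$, the $\ell_1$ norm with a Gaussian projection attains this value. Local training needs $2s\log(d/s)$ samples to first order. Thus, for $s=d^{o(1)}$, merely halving the local sample size requires $m\ge d^{1/2-o(1)}$.

Third, we examine the block-diagonal projections that Han et al. propose for large models. For $\ell_1$ recovery with $s\le m\le d^{1-\Omega(1)}$, blocks with $o(\log d)$ rows give no first-order gain. Blocks with many more than $\log d$ rows give the full gain (Proposition 9).

Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the general results, which Sections 5 and 6 apply. The proofs are in the appendices.

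## 2. Related Work

### 2.1 Personalized and Compressed Federated Learning

Full-dimensional quadratic coupling is used by Dinh et al. (2020). Its statistical accuracy is studied by Chen et al. (2021) and Yu et al. (2024). Sharing a subset of the parameters (Pillutla et al., 2022) corresponds to a coordinate projection, so our lower bounds cover it in the linear model.

Gradient sketching (Ivkin et al., 2019) compresses updates without changing the objective. Peng et al. (2026) compare shared and independent projections of such updates. The closest work is Han et al. (2024). We know of no earlier recovery threshold or sample lower bound for their projected coupling.

### 2.2 Phase Transitions in Convex Recovery

The single-client threshold is known from Donoho and Tanner (2009), Stojnic (2009), Chandrasekaran et al. (2012) and Amelunxen et al. (2014). Oymak and Hassibi (2016) relate it to the error of proximal denoising. These results cover the endpoints $m=0$ and $m=d$. In between, the same matrix $P$ appears in the constraints of all clients, so these constraints are not independent Gaussian measurements.

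Oymak et al. (2015) show that combinations of norms fail to exploit simultaneous structures. Our lower bound has a similar flavor, but it concerns a different obstruction and allows general convex regularizers. Eftekhari et al. (2015) study block-diagonal matrices as measurement operators, rather than as couplings.

### 2.3 Tools

We use Gordon's (1985) comparison inequality, its convex form (Thrampoulidis et al., 2014), and its application to several independent matrices (Dhifallah and Lu, 2021; Akhtiamov et al., 2024). The concentration argument for the optimal scaling of a subdifferential follows Foygel and Mackey (2014). The covering step in Lemma 5 is of the kind used by Rogers and Zong (1997). The variance inequality on the rotation group is a linearized form of an argument of Barthe et al. (2011).

## 3. Methodology

We write $|\cdot|$ for the Euclidean norm, and $g,\xi$ for independent standard Gaussian vectors. The Gaussian width of a compact set $D$ is $\mathrm w(D)=\mathbb E\max_{h\in D}\langle g,h\rangle$. The letters $C,c$ denote positive absolute constants.

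**Assumption 1 (Data).** Client $k\in\{1,\dots,N\}$ observes $X_k\in\mathbb R^{n\times d}$ and $y_k=X_kx^*$. The entries of all the $X_k$ are i.i.d. $\mathcal N(0,1)$. The projection $P\in\mathbb R^{m\times d}$ and the convex regularizer $R:\mathbb R^d\to\mathbb R$ are independent of them.

This setting favors collaboration: there is no heterogeneity, noise or attack. We study the exact minimizers of
$$\min_{\tilde w,\,x_1,\dots,x_N}\ \frac1N\sum_{k=1}^N\Big[\ell(X_kx_k-y_k)+R(x_k)+\phi(\tilde w-Px_k)\Big].\tag{1}$$
Throughout, a *loss* $\ell$ and a *kernel* $\phi$ are arbitrary $[0,\infty]$-valued functions that vanish at the origin. The objective of `lp-proj` has $\phi=\frac\lambda p\|\cdot\|_p^p$.

Our positive results concern the constrained case
$$\min\ \sum_{k=1}^NR(x_k)\quad\text{subject to}\quad X_kx_k=y_k,\qquad Px_1=\dots=Px_N.\tag{2}$$
We say that (2) *succeeds* if $(x^*,\dots,x^*)$ is its unique solution.

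Suppose that (2) succeeds and $R$ has bounded sublevel sets. Then the `lp-proj` minimizers with $\ell=\alpha|\cdot|^2$ converge to this solution as $\alpha,\lambda\to\infty$. Indeed, their objective is at most $R(x^*)$, so they stay bounded and every limit point solves (2).

## 4. Theoretical Analysis

### 4.1 The Threshold of an Arbitrary Projection

**Assumption 2 (Symmetric subdifferential).** After scaling $R$ by a positive constant, $\partial R(x^*)=v+S$, where $|v|=1$ and $S=-S\subset v^\perp$.

This holds at every $x^*\ne0$ for the $\ell_1$, group and nuclear norms, with or without weight decay. Define
$$\rho(h)=\max_{z\in S}\langle z,h\rangle,\qquad B=\{h:|h|^2+\rho(h)^2\le1\},\qquad \omega(P)=\mathrm w(B\cap\ker P).$$
The directional derivative of $R$ at $x^*$ is $\langle v,h\rangle+\rho(h)$. Let $V$ be the row space of $P$. The following decomposition drives both sides of the threshold.

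**Lemma 1.** *Under Assumption 2, let $(t,e)=(t(g),e(g))$ minimize $t^2+|e|^2$ subject to $t\ge0$ and $g-e\in tS+V$. Put $W=(t^2+|e|^2)^{1/2}$. Then $t,e,W$ are 1-Lipschitz in $g$, $t$ is even, and $e$ is odd. Moreover,*
$$Pe=0,\qquad\rho(e)\le t,\qquad\langle g,e\rangle=W^2,\qquad W=\max_{h\in B\cap\ker P}\langle g,h\rangle.$$

Let $\|a\|_\circ=\max_{h\in B}\langle a,h\rangle$. Let $T$ be the least constant such that
$$\mathbb E\Big\|\sum_k\epsilon_ka_k\Big\|_\circ\le T\Big(\sum_k\|a_k\|_\circ^2\Big)^{1/2}$$
for all finite families $(a_k)$ and independent uniform signs $\epsilon_k$. John's theorem gives $T\le\sqrt d$. For the $\ell_1$ and nuclear norms, $T\le1+\sqrt{2\log(2d)}$ (Appendix B.3).

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Fix $P$ and $\tau\ge1$.*

*(a) If $\sqrt n\le\omega(P)-7\tau$, then with probability at least $1-20Ne^{-\tau^2/2}$, no loss and kernel give a minimizer of (1) with $x_1=\dots=x_N=x^*$.*

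*(b) If $\sqrt n\ge\omega(P)+10\tau$, then (2) succeeds with probability at least*
$$1-11Ne^{-\tau^2/2}-\frac{\omega(0)+T(\omega(P)+1)}{\tau\sqrt N}.$$

The transition therefore occurs at $n=(1+o(1))\,\omega(P)^2$ whenever $\log N=o(\omega(P)^2)$ and $\sqrt N\gg T+\omega(0)/\omega(P)$. Within this range, adding clients does not move it. For pure weight decay, $S=\{0\}$, and the threshold is $d-\operatorname{rank}P$ to first order.

### 4.2 Gaussian Projections

We call $P$ *Gaussian* if its entries are i.i.d. standard normal. Normalizing its rows, as Han et al. do, leaves its kernel unchanged. Define
$$\Psi(n,m)=\inf_{t\ge0}\left\{\frac{t^2}{n}+\frac{\mathbb E\operatorname{dist}^2(g,tS)}{n+m}\right\}.\tag{3}$$

**Theorem 3.** *Suppose that Assumption 2 holds, $P$ is Gaussian, and $0<\varepsilon<1$. With probability at least $1-Ce^{-c\varepsilon^2n}$ over $P$,*
$$\sqrt{\Psi(n,m)}\le1-\varepsilon\ \Longrightarrow\ \omega(P)\le(1-\varepsilon/2)\sqrt n,$$
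$$\sqrt{\Psi(n,m)}\ge1+\varepsilon\ \Longrightarrow\ \omega(P)\ge(1+\varepsilon/2)\sqrt n.$$

In the range of $N$ above, the phase boundary is thus $\Psi=1$. To interpret it, subtract from $g$ its projection onto $t\,\partial R(x^*)$. This residual is the small-noise error of proximal denoising. It has mean $-tv$ and total variance $\mathbb E\operatorname{dist}^2(g,tS)$.

At $m=0$, we recover the classical rule that $n$ must exceed squared bias plus variance. For $m>0$, the shared coordinates act as extra samples in the variance term only. The reason is that all clients can shrink their models in the same direction without violating agreement.

### 4.3 A Lower Bound for General Convex Regularizers

A better regularizer might seem able to avoid this bias. We now drop Assumption 2 and place a condition on the class of true models instead.

**Definition 4.** A compact set $\mathcal T$ of unit vectors is *$(J,\kappa)$-spread* if there are $\mathcal T$-valued random vectors $u_1,\dots,u_J$, defined jointly with $g$, such that:

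1. $\mathbb E[g\mid u_j]=\kappa_ju_j$ for constants $\kappa_j\ge\kappa>0$;
2. $\operatorname{Var}\sum_jf_j(u_j)\le2\sum_j\operatorname{Var}f_j(u_j)$ for all bounded measurable real functions $f_j$.

Informally, a Gaussian vector correlates with $J$ weakly dependent members of $\mathcal T$. Averaging them will produce a convex set of small radius and large width. The next lemma shows that $m$ linear constraints barely reduce the width of such a set.

**Lemma 5.** *Let $D$ be a nonempty compact convex set contained in a ball of radius $\eta$. For every $P\in\mathbb R^{m\times d}$ and $0<\beta<1$, some nonempty fiber $F=\{x\in D:Px=\tilde w\}$ satisfies*
$$(1+\beta)\,\mathrm w(F)\ge(1-\beta)\,\mathrm w(D)-\eta\sqrt{2m\log(6/\beta)}.$$

**Theorem 6.** *Consider a sequence of problems satisfying Assumption 1, with $(J,\kappa)$-spread sets $\mathcal T$. Suppose that*
$$J,\kappa\to\infty,\qquad m=o(J\kappa^2),\qquad\log N=o(\kappa^2),\qquad\limsup\sqrt n/\kappa\le\theta<1.$$
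*Fix $0<\varepsilon<\frac{1-\theta}{1+\theta}$. For every convex $R$ with a unique minimizer, there is an $x^*\in\mathcal T$ with the following property. For every $P$, with probability $1-o(1)$, all minimizers of (1), for all losses and kernels, satisfy*
$$\frac1N\sum_{k=1}^N|\hat x_k-x^*|\ge\varepsilon.\tag{4}$$
*The $o(1)$ term is uniform in $R$ and $P$.*

The projection is chosen after $x^*$, so the bound holds even if its row space contains the true model. As $\theta\to0$, the error bound approaches 1, which is the error of the zero vector.

## 5. Sparse and Low-Rank Models

We apply these results to two families, as $d\to\infty$.

| Family | Regime | Hard set $\mathcal T$ | Norm | $n^*$ |
|---|---|---|---|---|
| $s$ nonzero entries | $s+m=o(d)$ | nonzero entries $\pm s^{-1/2}$ | $\ell_1$ | $2s\log\frac d{s+m}$ |
| $q\times q$, rank $r$, $d=q^2$ | $r=o(q)$, $m=o(d)$ | nonzero singular values $r^{-1/2}$ | nuclear | $4rq$ |

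**Corollary 7.** *Take either row of the table. Suppose that Assumption 1 holds and $\log N=o(n^*)$.*

*(a) If $n\le\theta^2n^*$ for a fixed $\theta\in(0,1)$, the conclusion of Theorem 6 holds.*

*(b) Suppose that $n\ge(1+\delta)n^*$ for a fixed $\delta>0$ and $N/\log d\to\infty$. In the matrix case, suppose also that $m/(rq)\to\infty$. Then, for each $x^*$ in the family, (2) with the listed norm and a Gaussian $P$ succeeds with probability $1-o(1)$.*

Local nuclear-norm recovery uses about $6rq$ samples at small rank (Chandrasekaran et al., 2012; Amelunxen et al., 2014). In the regime of the corollary, projected coupling saves at most one third of them.

For sparse vectors, (3) is explicit at every compression ratio. With $\psi(a)=\mathbb E(|\gamma|-a)_+^2$ and $\gamma\sim\mathcal N(0,1)$,
$$\Psi(n,m)=\inf_{a\ge0}\left\{\frac{sa^2}n+\frac{s+(d-s)\psi(a)}{n+m}\right\}.\tag{5}$$

**Remark 8.** The lower bound concerns the objective (1), and it does not apply to all protocols with short messages. For example, let $x^*$ be an $s$-sparse unit vector. Let $P$ have i.i.d. $\mathcal N(0,1/m)$ entries with $m\ge Cs\log(ed/s)$, and let client $k$ send $PX_k^\top y_k/n$. The average message estimates $Px^*$ with mean squared error $(d+1)/(nN)$. Stable sparse recovery (Candès et al., 2006) then gives vanishing error when $N\gg d$, even with $n=1$.

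## 6. Block-Diagonal Projections

To reduce storage and computation, Han et al. (2024, Section 6.1) make $P$ block-diagonal. Suppose that each diagonal block is an $m_0\times d_0$ Gaussian matrix, so that $d_0/m_0=d/m$. The blocks may be independent or identical.

**Proposition 9.** *Let $R$ be the $\ell_1$ norm, and fix $x^*$ with $s=o(d)$ nonzero entries. The following statements hold in probability over $P$.*

*(a) If $m_0=o(\log d_0)$, then $\omega(P)^2=(2+o(1))\,s\log(d/s)$, the same first-order value as $\omega(0)^2$.*

*(b) If $m_0/\log d\to\infty$ and $s\le m=o(d)$, then $\omega(P)^2\le(2+o(1))\,s\log(d/m)$.*

Theorem 2 converts these estimates into statements about recovery. Applying $P$ takes $m_0d$ multiplications. When $s\le m\le d^{1-\Omega(1)}$, the cost of keeping the dense projection's first-order gain with such blocks is therefore on the scale $d\log d$.

## 7. Conclusion

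In noiseless Gaussian linear models, agreement on a fixed projection has a limited statistical value that can be computed exactly. In the regimes of Corollary 7(b), a Gaussian projection and the usual norm are first-order optimal within (1), among data-independent projections and convex regularizers with a unique minimizer. Larger gains require leaving this class, as in Remark 8. Our results do not cover nonconvex regularizers, projections learned from the designs, or exponentially many clients.

## Appendix A. Proofs of the Thresholds

### A.1 Some Useful Results

If $f$ is 1-Lipschitz, then $f(g)-\mathbb Ef(g)$ is sub-Gaussian with parameter 1. In particular, each tail at distance $\tau$ has probability at most $e^{-\tau^2/2}$, and $\operatorname{Var}f(g)\le1$. For $\xi\in\mathbb R^k$, it follows that $\sqrt k-1\le\mathbb E|\xi|\le\sqrt k$.

**Proposition 10.** *Let $D\subset\mathbb R^d$ be nonempty, compact and convex. Let $b\in\mathbb R^k$, and let $G\in\mathbb R^{k\times d}$ be Gaussian. Define the event*
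$$\mathcal E=\Big\{\exists h\in D:\ \langle g,h\rangle\ge\big||h|\xi-b\big|\Big\}.$$
*Then $\mathbb P(b\in GD)\le2\mathbb P(\mathcal E)$ and $\mathbb P(b\notin GD)\le2\mathbb P(\mathcal E^c)$.*

**Proof.** Write $\Phi=\operatorname{dist}(b,GD)=\min_{h\in D}\max_{|a|\le1}\langle a,Gh-b\rangle$. Its auxiliary problem is
$$\Phi'=\min_{h\in D}\max_{|a|\le1}\big\{\langle a,|h|\xi-b\rangle-|a|\langle g,h\rangle\big\}=\min_{h\in D}\Big(\big||h|\xi-b\big|-\langle g,h\rangle\Big)_+.$$
The convex Gaussian min-max theorem (Thrampoulidis et al., 2014, (16) and (21)) gives $\mathbb P(\Phi<x)\le2\mathbb P(\Phi'\le x)$ and $\mathbb P(\Phi>x)\le2\mathbb P(\Phi'\ge x)$. Let $x\downarrow0$. ∎

For $\xi=(\xi_1,\xi')\in\mathbb R^{1+k}$ and $b=(\beta,0,\dots,0)$, the triangle inequality in the plane gives
$$\Big|\,\big||h|\xi-b\big|-\sqrt{k|h|^2+\beta^2}\,\Big|\le|h|\Big(|\xi_1|+\big||\xi'|-\sqrt k\big|\Big).\tag{6}$$

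**Proposition 11.** *Let $H\subset(\mathbb R^d)^N$ be compact. Let $\gamma_k\in\mathbb R$, $g_k\in\mathbb R^d$ and $\xi_k\in\mathbb R^n$ be standard Gaussians, independent of each other and of the $X_k$. For every real $x$,*
$$\mathbb P\Big(\min_H\sum_k\big(|X_kh_k|+\gamma_k|h_k|\big)\ge x\Big)\ge\mathbb P\Big(\min_H\sum_k\big(|\xi_k||h_k|-\langle g_k,h_k\rangle\big)\ge x\Big).$$

**Proof.** For $h\in H$ and unit vectors $a_k$, consider the processes
$$\sum_k\big(\langle a_k,X_kh_k\rangle+\gamma_k|h_k|\big)\qquad\text{and}\qquad\sum_k\big(|h_k|\langle\xi_k,a_k\rangle-\langle g_k,h_k\rangle\big).$$
The covariance of the first minus that of the second is
$$\sum_k\big(|h_k||h_k'|-\langle h_k,h_k'\rangle\big)\big(1-\langle a_k,a_k'\rangle\big).$$
This is nonnegative and vanishes when $h=h'$. Under these conditions, Gordon's (1985) inequality says that $\min_h\max_a$ of the first process stochastically dominates that of the second. ∎

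**Proof of Lemma 1.** The set $\{(t,y):t\ge0,\ y\in tS+V\}$ is a closed convex cone, invariant under $y\mapsto-y$. The projection of $(0,g)$ onto it is $(t,g-e)$, with residual $(-t,e)$. Both maps are nonexpansive. This gives the Lipschitz and parity claims.

The residual lies in the polar cone, so $e\perp V$ and $\rho(e)\le t$. It is orthogonal to the projection, so $\langle g,e\rangle=W^2$. Finally, every $h\in B\cap\ker P$ satisfies $\langle g,h\rangle\le t\rho(h)+|e||h|\le W$. Equality holds at $h=e/W$, or at $h=0$ if $W=0$. ∎

### A.2 Proof of Theorem 2

Write $\omega=\omega(P)=\mathbb EW$. Call $(g,\xi)\in\mathbb R^d\times\mathbb R^n$ *typical* if
$$|W-\omega|,\ \ |t-\mathbb Et|,\ \ |\langle v,e\rangle|,\ \ |\langle v,g\rangle|\ \le\tau\qquad\text{and}\qquad\big||\xi|-\sqrt n\big|\le2\tau.$$
By Lemma 1, this fails with probability at most $10e^{-\tau^2/2}$. For a typical pair and $0\le a\le t+j\tau$ with $j\ge0$,
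$$|e-av|\le\sqrt{|e|^2+(a+\tau)^2}\le W+(j+1)\tau.\tag{7}$$

**Part (a).** Put $\vartheta=(\omega+2\tau)/(\omega+3\tau)<1$, and define the compact convex set
$$D=\{u-v:\ Pu=0,\ \langle v,u\rangle+\rho(u)\le\vartheta,\ |u|\le\omega+\tau\}.$$
For a typical pair, take $a=t+2\tau$ and $u=e/a$. Then $|u|\le W\le\omega+\tau$, and
$$\langle v,u\rangle+\rho(u)\le\frac{t+\tau}{t+2\tau}\le\vartheta.$$
Thus $u-v\in D$. Also $W-4\tau\ge\omega-5\tau\ge|\xi|$, so (7) yields
$$\langle g,e-av\rangle\ge W^2-\tau(W+2\tau)\ge(W-4\tau)(W+3\tau)\ge|\xi|\,|e-av|.$$
After dividing by $a$, we obtain the event $\mathcal E$ of Proposition 10 with $b=0$. Hence, with probability at least $1-20Ne^{-\tau^2/2}$, each client has an $h_k\in D\cap\ker X_k$.

All these vectors satisfy $Ph_k=-Pv$. Since $S\perp v$, the directional derivative of $R$ along each of them is at most $\vartheta-1<0$. For small $\alpha>0$, take $x_k=x^*+\alpha h_k$ and $\tilde w=P(x^*-\alpha v)$. The loss and kernel terms vanish, and the objective is less than $R(x^*)$. Every point with all $x_k=x^*$ has objective at least $R(x^*)$, which proves (a).

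**Part (b).** Let $H$ be the set of $(h_1,\dots,h_N)$ satisfying
$$Ph_1=\dots=Ph_N,\qquad\sum_k\big(\langle v,h_k\rangle+\rho(h_k)\big)\le0,\qquad\sum_k|h_k|=1.$$
By convexity of $R$, it suffices to show that $\min_H\sum_k|X_kh_k|>0$.

Apply Lemma 1 to independent vectors $g_k$, and write
$$g_k=t_kz_k+e_k+r_k,\qquad z_k\in S,\quad r_k\in V.$$
Choose $r_k$ to have least norm. It is then an odd function of $g_k$. The vectors $g_k-r_k$ are therefore independent and symmetric, and $\|g_k-r_k\|_\circ\le W_k$. Since $\mathbb EW_k^2\le\omega^2+1$, the average $\bar r$ of the $r_k$ satisfies
$$\mathbb E\|\bar r\|_\circ\le\frac{\omega(0)+T(\omega+1)}{\sqrt N}.\tag{8}$$

Suppose that all pairs $(g_k,\xi_k)$ are typical and $\|\bar r\|_\circ\le\tau$. Put $a=\mathbb Et+2\tau$, so that $t_k+\tau\le a\le t_k+3\tau$. For $h\in H$, the components of the $h_k$ in $V$ coincide. Hence $\sum_k\langle r_k-\bar r,h_k\rangle=0$, and
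$$\begin{aligned}\sum_k\langle g_k,h_k\rangle&=\sum_k\langle t_kz_k+e_k+\bar r,h_k\rangle\\&\le\sum_k\big(a\rho(h_k)+\langle e_k,h_k\rangle+\tau|h_k|\big)\\&\le\sum_k\langle e_k-av,h_k\rangle+\tau\ \le\ \omega+6\tau.\end{aligned}$$
The last step uses (7). On the other hand, $\sum_k|\xi_k||h_k|\ge\sqrt n-2\tau\ge\omega+8\tau$.

Apply Proposition 11 with $x=2\tau$. When also $\max_k\gamma_k\le\tau$, its left-hand event implies $\min_H\sum_k|X_kh_k|\ge\tau$. A union bound and Markov's inequality applied to (8) give the stated probability. ∎

### A.3 Proof of Theorem 3

We may assume that $\varepsilon^2n$ exceeds a large absolute constant. In this proof, "with high probability" means with probability at least $1-Ce^{-c\varepsilon^2n}$.

Apply Lemma 1 with the zero projection and with $S'=\sqrt{n/(n+m)}\,S$ in place of $S$. Denote the resulting quantities by $t',W'$. Then
$$U(g):=\frac{W'}{\sqrt{n+m}}=\max_{h\ne0}\frac{\langle g,h\rangle}{\sqrt{(n+m)|h|^2+n\rho(h)^2}}=\min_{t\ge0}\sqrt{\frac{t^2}n+\frac{\operatorname{dist}^2(g,tS)}{n+m}}.$$
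Jensen's inequality gives $\mathbb EW'\le\sqrt{(n+m)\Psi}$.

For the reverse bound, set $t_0=\mathbb Et'+3$ and $f(g)=(t_0^2+\operatorname{dist}^2(g,t_0S'))^{1/2}$. With positive probability, each of $t',W',f$ is within 3 of its mean. On that event $t'\le t_0\le t'+6$, so $f\le W'+6$. Consequently,
$$\sqrt{(n+m)\Psi}\le\sqrt{\mathbb Ef^2}\le\mathbb Ef+1\le\mathbb EW'+13.$$
It follows that $|U-\sqrt\Psi|\le\varepsilon/10$ with high probability.

Let $G$ consist of an independent Gaussian row $g_0^\top$ followed by the rows of $P$. For $a>0$ and $b=(a\sqrt n,0,\dots,0)$, Lemma 1 gives
$$W(g_0)\ge a\sqrt n\iff b\in GB.$$
Put $L(h)=\sqrt{m|h|^2+n}$. On $B$ we have $(n+m)|h|^2+n\rho(h)^2\le L(h)^2$, with equality on the boundary. With high probability, the right side of (6) is at most $\varepsilon L(h)/10$ throughout $B$.

If $\sqrt\Psi\le1-\varepsilon$, take $a=1-3\varepsilon/4$. On the above events, every $h\in B$ satisfies
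$$\langle g,h\rangle\le(1-0.9\varepsilon)L(h)<(1-0.85\varepsilon)L(h)\le\big||h|\xi-b\big|.$$
By Proposition 10, $W(g_0)<a\sqrt n$ with high probability.

If $\sqrt\Psi\ge1+\varepsilon$, take $a=1+3\varepsilon/4$. Some boundary point $h$ of $B$ then satisfies
$$\langle g,h\rangle\ge(1+0.9\varepsilon)L(h)>(1+0.85\varepsilon)L(h)\ge\big||h|\xi-b\big|.$$
Thus $W(g_0)\ge a\sqrt n$ with high probability.

Finally, conditionally on $P$, we have $|W(g_0)-\omega(P)|\le\varepsilon\sqrt n/4$ with high probability. Both implications follow. ∎

## Appendix B. Proofs of the Lower Bound and Applications

### B.1 Proof of Lemma 5

Let $Q=PD$, and let $k\le m$ be its affine dimension. The case $k=0$ is immediate. Otherwise, take volumes in its affine hull. We have
$$\int_Q\operatorname{vol}\big(Q\cap(2y-Q)\big)\,dy=2^{-k}\operatorname{vol}(Q)^2.$$
Width is translation invariant. We may therefore translate $D$ so that $0\in Q$ and $Q_0=Q\cap(-Q)$ has volume at least $2^{-k}\operatorname{vol}Q$.

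Choose a maximal family of points $y_i\in Q$ for which the sets $y_i+\frac\beta2Q_0$ are disjoint. These sets lie in $(1+\frac\beta2)Q$, so there are at most $(6/\beta)^m$ of them. By maximality, the sets $y_i+\beta Q_0\subset y_i-\beta Q$ cover $Q$.

Define
$$D_i=\{x\in D:Px\in y_i-\beta Q\},\qquad F_i=\{x\in D:Px=y_i/(1+\beta)\}.$$
For each $x\in D_i$ there is an $x'\in D$ with $(x+\beta x')/(1+\beta)\in F_i$. Hence $D_i\subset(1+\beta)F_i-\beta D$, and
$$\mathrm w(D_i)\le(1+\beta)\mathrm w(F_i)+\beta\,\mathrm w(D).$$
The $D_i$ cover $D$. Their support functions, taken about the center of the enclosing ball, are $\eta$-Lipschitz. The sub-Gaussian maximal inequality gives
$$\mathrm w(D)\le\max_i\mathrm w(D_i)+\eta\sqrt{2m\log(6/\beta)}.$$
Combining the last two inequalities proves the lemma. ∎

### B.2 Proof of Theorem 6

**Step 1: the hard model.** Since $R$ has a unique minimizer, its sublevel sets are compact. For $M\ge\min R$, define
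$$\Delta(M)=\max_{x\in\mathcal T}\operatorname{dist}(x,\{R\le M\}).$$
This function is convex and vanishes for large $M$. It is also continuous at $\min R$, because the sublevel sets shrink to the minimizer.

Condition 1 of Definition 4 implies $\mathbb Eu_j=0$. Thus $\mathbb E|u_j-x|^2\ge1$ for every $x$, and $\Delta(\min R)\ge1$. We can therefore choose $M$ with $\Delta(M)=\varepsilon$. Put $A=\{R\le M\}$, and choose $x^*\in\mathcal T$ with $\operatorname{dist}(x^*,A)=\varepsilon$.

**Step 2: a small subset of $A$ with large width.** Let $\pi$ be the Euclidean projection onto $A$. It moves each point of $\mathcal T$ by at most $\varepsilon$. Set
$$Y=\frac1J\sum_j\pi(u_j),\qquad\mu=\mathbb EY.$$
Then $Y,\mu\in A$ and $|\mu|\le\varepsilon$. Condition 2, applied coordinatewise, and Condition 1 give
$$\mathbb E|Y-\mu|^2\le\frac8J,\qquad\mathbb E\langle g,Y-\mu\rangle=\frac1J\sum_j\kappa_j\mathbb E\langle u_j,\pi(u_j)\rangle\ge(1-\varepsilon)\kappa.$$

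Since $J\to\infty$ and $m=o(J\kappa^2)$, we can choose $\eta\to0$ with $\eta\sqrt J\to\infty$ and $\eta\sqrt m=o(\kappa)$. Let
$$D=\{x\in A:|x-\mu|\le\eta\},\qquad Z=\max_{x\in D}\langle g,x-\mu\rangle\ge0.$$
Shrinking $Y$ toward $\mu$ shows that $\langle g,Y-\mu\rangle\le(1+|Y-\mu|/\eta)Z$. Also $\operatorname{Var}Z\le\eta^2$. The Cauchy–Schwarz inequality yields
$$(1-\varepsilon)\kappa\le\mathrm w(D)+\frac{\sqrt8}{\eta\sqrt J}\big(\mathrm w(D)+\eta\big).$$
Hence $\mathrm w(D)\ge(1-\varepsilon-o(1))\kappa$.

**Step 3: one fiber fits every client.** Apply Lemma 5 with $\beta\to0$ sufficiently slowly. It gives a fiber $F=\{x\in D:Px=\tilde w\}$, independent of the designs, with $\mathrm w(F)\ge(1-\varepsilon-o(1))\kappa$. Every $x\in F$ satisfies $|x-x^*|\le1+\varepsilon+\eta\le3$.

Let $\delta=1-\varepsilon-\theta(1+\varepsilon)>0$. By concentration, except with probability $2e^{-c\delta^2\kappa^2}$, we eventually have
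$$\max_{x\in F}\langle g,x-x^*\rangle\ge(1-\varepsilon-\delta/3)\kappa\ge(1+\varepsilon+\eta)|\xi|,$$
where $\xi\in\mathbb R^n$. Apply Proposition 10 to $F-x^*$ with $b=0$. With probability at least $1-4Ne^{-c\delta^2\kappa^2}=1-o(1)$, every client has an $x_k\in F$ with $X_kx_k=y_k$.

**Step 4: the minimizers.** These points, together with $\tilde w$, have objective at most $M$ for every loss and kernel. Any minimizer therefore satisfies $N^{-1}\sum_kR(\hat x_k)\le M$. By convexity, the average of the $\hat x_k$ lies in $A$, so its distance from $x^*$ is at least $\varepsilon$. The triangle inequality gives (4). None of the error terms depends on $R$ or $P$. ∎

### B.3 Proof of Corollary 7

**Part (a), sparse models.** Put $L=\log\frac d{s+m}\to\infty$ and $J=\lceil L(s+m)/s\rceil$. Choose $J$ disjoint groups of coordinates, each consisting of $s$ cells of size $d_1=\lfloor d/(sJ)\rfloor$. Then $\log d_1\sim L$.

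In each cell of group $j$, select the coordinate $i$ with the largest $|g_i|$. Let $u_j$ equal $\operatorname{sign}(g_i)/\sqrt s$ at the selected coordinates and zero elsewhere. The $u_j$ are independent, which gives Condition 2. Symmetry gives Condition 1 with
$$\kappa=\sqrt s\ \mathbb E\max_{i\le d_1}|g_i|\sim\sqrt{2sL}.$$
Finally, $J\kappa^2\ge(2-o(1))L^2(s+m)\gg m$, so Theorem 6 applies.

**Part (a), low-rank models.** Choose $J\to\infty$ with $Jr=o(q)$ and $m=o(Jrq)$. This is possible because $\max(r,m/q)=o(q)$.

Realize a Gaussian $q\times q$ matrix as $g=\sum_i\sigma_ia_ib_i^\top$. Here $(a_i)$ and $(b_i)$ are the columns of two independent Haar matrices in $SO(q)$. The $\sigma_i$ are independent of them and are the decreasing singular values, except that $\sigma_q$ carries the sign of the determinant. Define
$$I_j=\{(j-1)r+1,\dots,jr\},\qquad u_j=r^{-1/2}\sum_{i\in I_j}a_ib_i^\top.$$

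Conditionally on $u_j$, each term $a_ib_i^\top$ with $i\notin I_j$ has mean zero. To see this, change the signs of $a_i$ and of one other column outside $I_j$. The terms with $i\in I_j$ are conditionally exchangeable, so each has conditional mean $u_j/\sqrt r$. Condition 1 therefore holds with $\kappa=\sqrt r\,\mathbb E\sigma_{Jr}$. The quarter-circle law and the bound $\mathbb E\sigma_1\le2\sqrt q$ give $\kappa^2\sim4rq$.

For Condition 2, write the Laplacian of $SO(q)\times SO(q)$ as $\sum_\alpha\mathcal L_\alpha^2$. Each $\mathcal L_\alpha$ differentiates along the rotation of one pair of columns in one factor. The Laplacian commutes with right translations. Its spectral projections therefore preserve the property of depending only on the columns in $I_j$.

Suppose that each $f_j$ has this property and that all lie in the eigenspace with eigenvalue $-\Lambda<0$. For each $\alpha$, at most two of the $\mathcal L_\alpha f_j$ are nonzero. Thus, in $L^2$,
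$$\Lambda\Big\|\sum_jf_j\Big\|^2=\sum_\alpha\Big\|\sum_j\mathcal L_\alpha f_j\Big\|^2\le2\sum_{j,\alpha}\|\mathcal L_\alpha f_j\|^2=2\Lambda\sum_j\|f_j\|^2.$$
The zero eigenspace consists of the constants. Dividing by $\Lambda$ and summing over the other eigenspaces proves Condition 2. Theorem 6 now applies.

**Part (b).** For the $\ell_1$ norm, $S$ is $s^{-1/2}$ times the cube $[-1,1]^{d-s}$ off the support. This gives (5). Integrating the bound $\mathbb P(|\gamma|>a+x)\le e^{-a^2/2-ax}$ yields
$$\psi(a)\le2a^{-2}e^{-a^2/2}.\tag{9}$$
Taking $a^2=2L$ shows that $\Psi\le n^*/n+o(1)$. Taking $a^2=2\log(d/s)$ gives
$$\omega(0)^2\le n\Psi(n,0)\le2s\log(d/s)+O(s).\tag{10}$$

For the nuclear norm, $S$ is $r^{-1/2}$ times the operator-norm ball of the $(q-r)\times(q-r)$ block orthogonal to the singular spaces of $x^*$. Take $t=\sqrt r\,(2\sqrt q+q^{1/4})$. Concentration of the largest singular value gives $\mathbb E\operatorname{dist}^2(g,tS)\le2rq+o(1)$. Since $m\gg rq$, we again have $\Psi\le n^*/n+o(1)$. Also $\omega(0)^2=O(rq)$.

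To bound $T$, use Lemma 1 with $P=0$ to write $a_k=t_kz_k+e_k$, where $t_k^2+|e_k|^2=\|a_k\|_\circ^2$. The norm $\|\cdot\|_\circ$ is at most the Euclidean norm and at most the gauge of $S$. The expected gauge of $\sum_k\epsilon_kt_kz_k$ is at most $(2\log(2d)\sum_kt_k^2)^{1/2}$. This follows from the scalar maximal inequality for the cube, and from Tropp (2015, Theorem 4.1.1) for the operator norm. Hence $T\le1+\sqrt{2\log(2d)}$.

In both cases, Theorem 3 gives $\omega(P)\le(1-\delta')\sqrt n$ with probability $1-o(1)$, for a fixed $\delta'>0$. Apply Theorem 2(b) with $\tau=\delta'\sqrt n/10$. The failure probability is $o(1)+O(\sqrt{\log d/N})=o(1)$. ∎

### B.4 Proof of Proposition 9

**Part (a).** Let $c_i$ be a vector of least $\ell_1$ norm such that $Pc_i$ equals the $i$th column of $P$. Put $\delta_i=\|c_i\|_1\le1$, and let $\bar\delta$ be the average of the $\delta_i$.

We first show that $\bar\delta\to0$ in probability. Fix $\eta\in(0,1)$, and condition on the nonzero part $b\in\mathbb R^{m_0}$ of column $i$. Apply Proposition 10 to the other $d_0-1$ columns of its block, with $D$ the $\ell_1$ ball of radius $\eta$. The event $\mathcal E$ holds whenever $\eta\|g\|_\infty\ge|\xi|+|b|$. This has probability $1-o(1)$ because $m_0=o(\log d_0)$. Hence $\mathbb E\delta_i\to0$, uniformly in $i$.

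Now condition on $P$. Put $s'=s\log(d/s)$, and choose $a$ with $\mathbb P(|\gamma|>a)=s'/d$. Then $a^2\sim2\log(d/s)$. Define
$$u_i=\operatorname{sign}(g_i)\mathbf 1\{|g_i|>a\},\qquad h=u-\sum_iu_ic_i\in\ker P.$$
Independence and symmetry of the coordinates give
$$\mathbb E\langle g,h\rangle\ge as'(1-\bar\delta),\qquad\mathbb E|h|^2\le4s',\qquad\mathbb E\|h\|_1^2\le(1+\bar\delta)^2s'^2+4s'.$$
We have $\rho(h)\le\|h\|_1/\sqrt s$ and $\langle g,h\rangle\le W\sqrt{|h|^2+\rho(h)^2}$. By Cauchy–Schwarz,
$$as'(1-\bar\delta)\le(\omega(P)+1)\sqrt{8s'+(1+\bar\delta)^2s'^2/s}.$$
Since $s'/s\to\infty$, we obtain $\omega(P)\ge(1-o(1))a\sqrt s$. The matching upper bound follows from $\omega(P)\le\omega(0)$ and (10).

**Part (b).** Fix $\varepsilon\in(0,1)$, and choose $\eta>0$ with $(1+\varepsilon)^{-2}+4\eta^2<1$. Put $a^2=2\log(d/m)$ and
$$Q=\{y\in\mathbb R^{d_0}:\|y\|_\infty\le a,\ |y|\le2\sqrt{d_0}\}.$$
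By (9), $d_0\psi(a)=o(m_0)$. Clipping the coordinates of $g\in\mathbb R^{d_0}$ therefore shows that $\operatorname{dist}(g,Q)\le\eta\sqrt{m_0}$, except with probability $Ce^{-c\eta^2m_0}$. With the same type of exception, the right side of (6) for $k=m_0$ is at most $\eta\sqrt{m_0}\,|h|$.

On these events, every $h$ in the polar body $Q^\circ$ satisfies
$$\langle g,h\rangle\le1+\eta\sqrt{m_0}|h|<\sqrt{(1+\varepsilon)^2+m_0|h|^2}-\eta\sqrt{m_0}|h|\le\big||h|\xi-b\big|,$$
where $b=(1+\varepsilon,0,\dots,0)$. The strict inequality is Cauchy–Schwarz.

Apply Proposition 10 to one block with an extra Gaussian row $g_0^\top$, as in Appendix A.3. It shows that $\langle g_0,h\rangle<1+\varepsilon$ for all $h\in Q^\circ$ in the kernel of that block. By duality, $g_0\in(1+\varepsilon)Q+V_0$, where $V_0$ is the block's row space. Since $m_0\gg\log d$, this holds for all blocks of a Gaussian vector $g\in\mathbb R^d$ with probability $1-o(1)$.

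In each block, choose the least-norm point of $(g_0+V_0)\cap(1+\varepsilon)Q$, or zero if this set is empty. Concatenate these points into $y$. The coordinates within each block are exchangeable, so $\mathbb Ey_i^2\le16$. With probability $1-o(1)$ we have $g-y\in V$, and then
$$W(g)^2\le(1+\varepsilon)^2a^2s+\sum_{i:\,x_i^*\ne0}y_i^2.$$
The last sum has mean at most $16s=o(a^2s)$. Conditionally on $P$, the variable $W(g)$ has mean $\omega(P)$ and variance at most one. Since $\varepsilon$ is arbitrary, the claim follows. ∎
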